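# EXTENSION PROPERTIES OF FANS: NORM PRESERVING EXTENSION OF OPERATORS OF SMALL RANK

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A fan has the $k$-extension property if its linear selections over subspaces of dimension at most $k$ extend to the whole space. Ioffe proved that, for odd bounded fans into $R^k$, this implies extension from all subspaces. We show that the implication fails for fans into $R^{k+1}$, for every $k\ge1$, even in the problem of norm preserving extension. Namely, there are real normed spaces $X$ and $Y$, of dimensions $k+2$ and $k+1$, such that every operator of rank at most $k$ from a subspace of $X$ into $Y$ extends to $X$ with the same norm, while some operator of rank $k+1$ does not. Both dimensions are the least possible, and $X$ can be arbitrarily close to a Euclidean space.

**Introduction.** Fans were introduced by Ioffe [2] as set-valued substitutes for linear operators. In §7 of that paper he attached to them a scale of extension properties, indexed by the dimension of the subspace from which a linear selection is to be extended. At the top of the scale stands the Hahn-Banach extension property, in which the subspace is arbitrary. His Corollary 7.3 says that an odd bounded fan into $R^k$ which reaches the $k$th level has already reached the top. This paper asks whether the number of levels really grows with the dimension of the range.

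There are good reasons to expect that it does not. The basic example of a fan is $x\to\|x\|B_Y$, whose linear selections are the operators of norm at most one from $X$ into $Y$. For these fans the scale collapses as soon as one of the two spaces is allowed to vary.

If $X$ is fixed and the second level is reached for all $Y$, then the top is reached for all $Y$. Indeed, by Kakutani's theorem [4], $X$ is then an inner product space unless $\dim X\le2$. If a finite-dimensional $Y$ is fixed and the third level is reached for all $X$, then the top is reached for all $X$. This follows from the theorems of Lindenstrauss [7] and Nachbin [8] on intersections of balls, and $Y$ is then isometric to some $l_\infty^m$. Thus, although Ioffe's corollary comes from Helly's theorem, the sharpness of Helly's theorem does not decide the matter.

We prove that for an individual pair of spaces there is no collapse at any level. Given $k\ge1$ and $n\ge k+2$, we construct an $n$-dimensional $X$ and a $(k+1)$-dimensional $Y$ with two properties (Theorem 6.1). All operators of rank at most $k$, from all subspaces of $X$ into $Y$, have norm preserving extensions. Some operator defined on a $(k+1)$-dimensional subspace has none. The example is stable under small smooth changes of the norm of $X$.

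It follows that an odd bounded fan from $R^n$ into $R^q$ can stop exactly at a level $k\ge1$ if and only if $n\ge k+2$ and $q\ge k+1$. On the way we obtain open families of pairs with the full extension property in which $X$ is not Euclidean and $Y$ is not $l_\infty^m$ (Theorem 3.2).

The first few levels can be told apart by small examples. Levels 0 and 1 are separated in [2, 7.6]. Levels 1 and 2 are separated by any plane which is not the range of a projection of norm one. Levels 2 and 3 can be separated with the help of the octahedron, whose special intersection properties go back to Hanner [1] (see 1.4). We know of no earlier odd bounded fan in finite dimensions which has the 3-extension property without the Hahn-Banach property.

Other work concerns the two ends of the scale. For the top see [3]. At the bottom, Khovanskii and Novikov [6] proved, in projective language, that odd bounded fans from $R^2$ into $R^2$ have linear selections. The existence of selections is not an issue here, since our fans contain the zero operator.

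The idea of the construction is as follows. We take for $Y$ an $m$-dimensional space of trigonometric polynomials with a weighted uniform norm, where $m=k+1$. An operator into $Y$ is then a curve in $X^*$, and a bound on its norm confines the curve to a tube. Extension can fail only because of a curve which touches the boundary of the tube at least $m+1$ times. This is explained in Chapter 1.

In Chapter 2 we choose the tube so that curves with $m+1$ contacts only just exist. A small non-Euclidean term in the norm then decides which of them survive, through an extremal problem of Bernstein type. We arrange that this problem has only solutions of maximal rank.

Several tools are classical. The criterion in 2.3 is the usual one of vector-valued Chebyshev approximation [11]. Lemma 3.4 is a case of Pólya's form of Rolle's theorem [9], and Lemma 4.2 is a variant of the interpolation formula of M. Riesz [10]. The counting of double zeros and the use of the Cauchy-Binet formula are standard in the theory of Chebyshev systems [5].

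**Notation.** All normed spaces are real and finite-dimensional.

$B_Y$ is the closed unit ball of $Y$;

$|\xi|$ and $\langle\xi,x\rangle$ are the Euclidean norm and inner product in $R^n$;

$\mathcal H$ is the space of even functions on $R^n$ which are positively homogeneous of degree two and $C^\infty$ off the origin;

$\|\psi\|_{(r)}$ is the largest modulus, on the unit sphere, of the partial derivatives of $\psi\in\mathcal H$ of orders $0,\dots,r$;

$\varphi_0(\xi)=|\xi|^2$.

Zeros are counted with multiplicities, and zeros of $\pi$-periodic functions are counted modulo $\pi$.

## 1. FANS AND CONTACTS

**1. Extension properties.**

1.1. DEFINITION. An *odd bounded fan* from $X$ into $Y$ is a mapping $\mathcal A$ with nonempty compact convex values such that, for some constant $C$,
$$\mathcal A(\lambda x)=\lambda\mathcal A(x)\quad(\lambda\in R),\qquad \mathcal A(x+u)\subset\mathcal A(x)+\mathcal A(u),\qquad \mathcal A(x)\subset C\|x\|B_Y .$$
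A *linear selection* over a subspace $L\subset X$ is a linear operator $S:L\to Y$ with $Sx\in\mathcal A(x)$ for $x\in L$.

The fan has the *$k$-extension property* if every linear selection over a subspace of dimension at most $k$ extends to a linear selection over $X$. It has the *Hahn-Banach extension property* if this is so for every $k$.

1.2. DEFINITION. The *norm fan* of the pair $(X,Y)$ is $\mathcal N_{X,Y}(x)=\|x\|B_Y$.

This fan is odd and bounded. Its $k$-extension property means that operators into $Y$ from subspaces of $X$ of dimension at most $k$ have norm preserving extensions to $X$.

1.3. PROPOSITION (IOFFE [2, 7.3]). *An odd bounded fan into $R^k$ with the $k$-extension property has the Hahn-Banach extension property.*

We use this only to see that the dimensions in our examples are optimal.

1.4. EXAMPLE. Let $X=l_1^4$, and let $Y$ be the subspace of $l_\infty^4$ on which the sum of coordinates vanishes. Its ball is an octahedron.

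The space of operators from $L\subset X$ into $Y$ is dual to the quotient of $l_1^4(L)$ by the diagonal. Hence all these operators have norm preserving extensions if and only if, for any $x_1,\dots,x_4\in L$, the minimum of $\sum\|x_j-z\|$ over $z\in X$ is attained in $L$.

If $\dim L\le2$, a Radon point of $x_1,\dots,x_4$ is a median in each coordinate and gives the minimum. On the other hand, for the four basis vectors the only minimizer is $0$, which is outside their affine hull. Translating that hull to the origin, we see that $\mathcal N_{X,Y}$ has the 2-extension property but not the 3-extension property.

One cannot go further with this $X$. The 3-extension property of $\mathcal N_{l_1^4,Y}$ implies that any four pairwise intersecting balls of $Y$ have a common point, and then $Y$ is isometric to some $l_\infty^m$ by [7], [8].

**2. Operators as curves.** From now on we fix integers $m\ge2$ and $n$, and set $d=m-1$.

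2.1. DEFINITION. Call $\varphi\in\mathcal H$ *admissible* if it is positive and has a positive definite Hessian off the origin. This holds whenever $\|\varphi-\varphi_0\|_{(2)}$ is small. For admissible $\varphi$, the function $\sqrt\varphi$ is a norm, and we denote by $X_\varphi$ the space $R^n$ with the dual norm. Thus
$$|\langle\xi,x\rangle|\le\sqrt{\varphi(\xi)}\,\|x\|, \tag{1}$$
and for $\xi\ne0$ equality holds precisely when $x$ is a multiple of $\nabla\varphi(\xi)$.

Let $\mathcal P$ be the $m$-dimensional space of homogeneous polynomials of degree $d$ in $\cos\theta$ and $\sin\theta$. It is spanned by $\cos l\theta$ and $\sin l\theta$ with $0\le l\le d$, $l\equiv d\pmod 2$. Its elements satisfy $p(\theta+\pi)=(-1)^dp(\theta)$.

A *weight* is a positive $\pi$-periodic $C^\infty$ function $f$. We denote by $Y_f$ the space $\mathcal P$ with the norm
$$\|p\|=\max_\theta |p(\theta)|/\sqrt{f(\theta)} .$$

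A nonzero $p\in\mathcal P$ has at most $d$ zeros modulo $\pi$. In particular, the values of $p$ can be prescribed arbitrarily at any $m$ points distinct modulo $\pi$. We write $\delta_\theta\in\mathcal P^*$ for evaluation at $\theta$.

2.2. DEFINITION. Every operator from $X_\varphi$ into $Y_f$ has the form $A_ax=\langle a(\cdot),x\rangle$ for a unique curve $a\in\mathcal P^n$. We have
$$a(\theta)=A_a^*\delta_\theta,\qquad \|A_a\|^2=\max_\theta\varphi(a(\theta))/f(\theta).$$
The curve $a$ is *full* if $A_a$ is onto, that is, if the components of $a$ span $\mathcal P$. Full curves form an open set.

If $\|A_a\|=1$, the function $f-\varphi\circ a$ is nonnegative and $\pi$-periodic. The points modulo $\pi$ where it vanishes are the *contacts* of $a$. The function is smooth near a contact and has at least a double zero there.

2.3. PROPOSITION. *Let $L$ be a subspace of $X_\varphi$, and let $S:L\to Y_f$ have no norm preserving extension. Normalize $S$ so that the least norm of an extension is one, and let $A_a$ be an extension of norm one. Then there are distinct contacts $\theta_1,\dots,\theta_s$ of $a$, with $s\ge m+1$, and numbers $\lambda_j>0$ such that*
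$$Tp=\sum_{j=1}^s\lambda_j\,p(\theta_j)\,\nabla\varphi(a(\theta_j))\in L\qquad\text{for all }p\in\mathcal P. \tag{2}$$

PROOF. The extensions of $S$ are the operators $A_{a+h}$, where $h$ runs through the space $H_L$ of curves in $\mathcal P^n$ with values in $L^\perp$. Consider on $H_L$ the functionals
$$\ell_\theta(h)=\langle\nabla\varphi(a(\theta)),h(\theta)\rangle .$$
They depend only on $\theta$ modulo $\pi$, and those corresponding to contacts form a compact set.

Suppose that zero is outside the convex hull of this set. Then some $h\in H_L$ satisfies $\ell_\theta(h)<0$ at all contacts. Since
$$\varphi(a(\theta)+th(\theta))=\varphi(a(\theta))+t\ell_\theta(h)+o(t)$$
uniformly in $\theta$, we get $\|A_{a+th}\|<1$ for small $t>0$, which is impossible.

Hence $\sum\lambda_j\ell_{\theta_j}=0$ for some distinct contacts and positive $\lambda_j$. Taking $h=p(\cdot)u$ with $u\in L^\perp$ gives (2).

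If $s\le m$, choose $p$ equal to one at $\theta_1$ and to zero at the other $\theta_j$. Then $x=\nabla\varphi(a(\theta_1))$ belongs to $L$. By the case of equality in (1),
$$\|Sx\|\ge|\langle a(\theta_1),x\rangle|/\sqrt{f(\theta_1)}=\|x\|>0 .$$
Thus $\|S\|=1=\|A_a\|$, contrary to the assumption.

2.4. PROPOSITION. *Let $\|A_a\|=1$, and let $a$ have exactly $m+1$ contacts $\theta_0,\dots,\theta_m$. Assume that the vectors $x_j=\nabla\varphi(a(\theta_j))$ are linearly independent. Then the restriction of $A_a$ to a certain $m$-dimensional subspace has no norm preserving extension.*

PROOF. Set
$$L=\Big\{\sum_{j=0}^m p(\theta_j)x_j\ \Big|\ p\in\mathcal P\Big\}.$$
A nonzero $p$ cannot vanish at $m$ of the contacts. So $\dim L=m$, and $L$ contains none of the $x_j$. By (1), $A_a$ attains its norm only on multiples of the $x_j$. Therefore its restriction to $L$ has norm less than one.

Every $h\in H_L$ is a sum of curves $p(\cdot)u$ with $u\in L^\perp$, so $\sum_j\langle x_j,h(\theta_j)\rangle=0$. Choose $j$ with $\langle x_j,h(\theta_j)\rangle\ge0$. By convexity,
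$$\varphi(a(\theta_j)+h(\theta_j))\ge\varphi(a(\theta_j))=f(\theta_j).$$
Hence every extension has norm at least one.

**3. Counting contacts.** A $\pi$-periodic trigonometric polynomial of exact degree $r$ equals $\zeta^{-r/2}$ times an algebraic polynomial of degree $r$ in $\zeta=e^{2i\theta}$. It therefore has at most $r$ zeros. For $a\in\mathcal P^n$, the function $|a|^2$ is a $\pi$-periodic trigonometric polynomial of degree at most $2d$.

3.1. LEMMA. *Let the weight $f$ be a trigonometric polynomial of exact degree $r>2d$. Let weights $f_\nu$ converge to $f$ in $C^r$, and let admissible $\varphi_\nu$ satisfy $\|\varphi_\nu-\varphi_0\|_{(r)}\to0$. Suppose that $a_\nu$ defines an operator of norm one from $X_{\varphi_\nu}$ into $Y_{f_\nu}$ and has at least $m+1$ contacts.*

*Then, along a subsequence, $a_\nu$ converges to a curve $a$ such that $g=f-|a|^2$ has at least $2m+2$ zeros. Every neighbourhood of the zero set of $g$ eventually contains all contacts of $a_\nu$.*

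PROOF. The curves $a_\nu$ are bounded, so we may assume that they converge to some $a$. The functions $g_\nu=f_\nu-\varphi_\nu\circ a_\nu$ converge to $g$ uniformly, which proves the last assertion.

The degree of $g$ is exactly $r$. Consider a zero of $g$, of multiplicity $\mu\le r$. Near it $a\ne0$, so $g_\nu\to g$ in $C^r$ there. For large $\nu$, the $\mu$th derivative of $g_\nu$ does not vanish on a fixed interval about this zero. By Rolle's theorem, $g_\nu$ has at most $\mu$ zeros in that interval. Since $g_\nu$ has at least $2m+2$ zeros altogether, so has $g$.

3.2. THEOREM. *Let $f=1+\kappa\cos2m\theta$ with $0<\kappa<1$. There is $\eta>0$ such that the norm fan of $(X_\varphi,Y_f)$ has the Hahn-Banach extension property whenever $\|\varphi-\varphi_0\|_{(2m)}<\eta$. For small $\kappa$, the space $Y_f$ is not isometric to $l_\infty^m$.*

PROOF. If there were no such $\eta$, then 2.3 and 3.1 would produce a $\pi$-periodic trigonometric polynomial of exact degree $2m$ with $2m+2$ zeros.

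As $\kappa\to0$, the norm of $Y_f$ tends to the uniform norm on $\mathcal P$. In the dual ball of the latter, each $\delta_\tau$ is exposed by the polynomial $\cos^d(\theta-\tau)$. So the limit space is not polyhedral, and its Banach-Mazur distance from $l_\infty^m$ is greater than one.

The next weight is on the verge of allowing $m+1$ contacts. Our example will be a perturbation of it.

3.3. LEMMA. *Let $a\in\mathcal P^n$. If $g=1+\sin^{2m+2}\theta-|a|^2$ has $2m+2$ zeros, then $|a(\theta)|\equiv1$.*

PROOF. Since $\sin^2\theta=-(\zeta-1)^2/4\zeta$, we have
$$(-4\zeta)^{m+1}g=(\zeta-1)^{2m+2}+Q(\zeta),$$
where $Q$ is a polynomial of degree at most $m+1+d=2m$. The $2m+2$ roots of the right side therefore have sum $2m+2$. By assumption they lie on the unit circle. So they all equal one, and $Q=0$.

We shall use the differential operator of order $2m$
$$\Lambda=\prod_{l=0}^{d}(\partial^2+4l^2),$$
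where $\partial$ is differentiation in $\theta$. It annihilates constants and all functions $|a|^2$ with $a\in\mathcal P^n$.

3.4. LEMMA. *If a smooth function $g$ has at least $2m+1$ zeros in an interval $J\subset(-\pi/(4d),\pi/(4d))$, then $\Lambda g$ vanishes somewhere in $J$.*

PROOF. For $0\le l\le d$, the function $c=\cos2l\theta$ is positive on $J$, and
$$h''+4l^2h=c^{-1}\big(c^2(h/c)'\big)' .$$
By Rolle's theorem, each of the $m$ factors of $\Lambda$ lowers the number of zeros in $J$ by at most two.

For a curve $c$ in an $s$-dimensional space with a fixed basis, set
$$W(c)=\det\Big(c(0),\frac{c'(0)}{1!},\dots,\frac{c^{(s-1)}(0)}{(s-1)!}\Big).$$
The curve $\delta:\theta\to\delta_\theta$ in $\mathcal P^*$ has $W(\delta)\ne0$, because no nonzero $p\in\mathcal P$ has a zero of multiplicity $m$.

3.5. LEMMA. *Let smooth curves $c_\nu$ converge to $c$ in $C^{s-1}$ near zero. Let $\theta_1,\dots,\theta_s$ be distinct points which depend on $\nu$ and tend to zero. Then*
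$$\frac{\det(c_\nu(\theta_1),\dots,c_\nu(\theta_s))}{\prod_{j<l}(\theta_l-\theta_j)}\to W(c).$$

PROOF. The quotient is the determinant whose $j$th column is the divided difference $c_\nu[\theta_1,\dots,\theta_j]$. This column tends to $c^{(j-1)}(0)/(j-1)!$.

## 2. SEPARATION OF THE EXTENSION PROPERTIES

In this chapter $n\ge m+1$.

**4. An extremal problem for spherical curves.**

4.1. DEFINITION. Let $V$ be the compact set of all $a\in\mathcal P^n$ with $|a(\theta)|\equiv1$. For $\psi\in\mathcal H$ and $a\in V$, set
$$D_\psi(a)=\Lambda(\psi\circ a)(0).$$

This quantity is linear in $\psi$ and continuous in $a$. Both it and the property of being full are unchanged when $a(\theta)$ is replaced by $-a(\theta)$ or by $a(-\theta)$.

4.2. LEMMA. *Let $N=4d$ and $\tau_j=j\pi/N$. There are positive numbers $\mu_0,\dots,\mu_{N-1}$ such that*
$$(-1)^m\Lambda h(0)=\sum_{j=0}^{N-1}(-1)^j\mu_j\,h(\tau_j)$$
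*for every $\pi$-periodic trigonometric polynomial $h$ of degree at most $N$.*

PROOF. The operator $(-1)^m\Lambda$ multiplies $e^{it\theta}$ by $\prod_{l=0}^d(t^2-4l^2)$. For $|t|\le N$ we have the Fourier expansion
$$t^2-4l^2=\Big(\frac{N^2}3-4l^2\Big)+\sum_{j\ne0}(-1)^j\frac{2N^2}{\pi^2j^2}\,e^{it\tau_j}.$$
Since $4l^2\le N^2/4$, the right side has the form $\sum_{j\in Z}(-1)^j\gamma_je^{it\tau_j}$ with positive summable $\gamma_j$.

A product of such series is again of this form. This gives the required formula with a sum over all integers $j$. As $N$ is even and $h$ is $\pi$-periodic, the terms can be grouped by residues modulo $N$.

4.3. PROPOSITION. *There is $\psi\in\mathcal H$ such that every maximizer of $D_\psi$ on $V$ is full.*

PROOF. Write points of $R^n$ as $\xi=(z,v)$ with $z$ complex and $v\in R^{n-2}$, and write curves accordingly as $a=(z,v)$. We first find a function whose maximizers are great circles. Then we perturb it so as to push them out of their plane.

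(a) Set
$$\psi_1(\xi)=(-1)^m\,\frac{\operatorname{Re}z^4}{|\xi|^2},\qquad M=\sum_j\mu_j,\qquad [v,w]=2\sum_j\mu_j\langle v(\tau_j),w(\tau_j)\rangle .$$
Since $N>d$, the last formula defines an inner product on $\mathcal P^{n-2}$. In this proof $\|v\|$ is the corresponding norm. By 4.2, for $a=(z,v)\in V$,
$$\begin{aligned}
D_{\psi_1}(a)&=\sum_j\mu_j\operatorname{Re}\big((-1)^jz(\tau_j)^4\big)\\
&\le\sum_j\mu_j\big(1-|v(\tau_j)|^2\big)^2=M-\|v\|^2+O(\|v\|^4).
\end{aligned}\tag{1}$$
In particular $D_{\psi_1}\le M$, with equality precisely when $v=0$ and $z(\tau_j)^4=(-1)^j$ for all $j$.

In the case of equality, $z$ is a trigonometric polynomial of modulus one. Hence $z=ce^{il\theta}$ with $|l|\le d$. The conditions for $j=0$ and $j=1$ give $c^4=1$ and $l=\pm d$. The maximizers of $D_{\psi_1}$ are therefore
$$(ce^{\pm id\theta},0),\qquad c\in\{1,-1,i,-i\}. \tag{2}$$
Put $a^*=(e^{id\theta},0)$.

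(b) Choose a nonzero $w\in\mathcal P^{n-2}$ whose components, together with $\cos d\theta$ and $\sin d\theta$, span $\mathcal P$. This is possible since $n-2\ge m-1$.

There is an algebraic polynomial $b(\theta)$ with values in $R^{n-2}$ such that
$$\Lambda\langle b,v\rangle(0)=2[w,v]\qquad\text{for all }v\in\mathcal P^{n-2}.$$
Indeed, a nonzero $v$ vanishes at zero to some exact order $s$ with $0\le s\le d$. For $b=\theta^{2m-s}v^{(s)}(0)$, the function $\langle b,v\rangle$ then vanishes to exact order $2m$, so $\Lambda\langle b,v\rangle(0)\ne0$. Thus the functionals $v\to\Lambda\langle b,v\rangle(0)$ form a linear space which separates points, and every linear functional on $\mathcal P^{n-2}$ is among them.

Take an odd mapping $\beta:R^n\to R^{n-2}$, positively homogeneous of degree one and smooth off the origin, such that
$$\beta(e^{id\theta},0)=b(\theta)\ \text{ for small }\theta,\qquad \beta=0\ \text{ near the points }(\pm i,0).$$
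To obtain it, multiply $b((\arg z)/d)$ by a cutoff function on the sphere supported near $(1,0)$, and extend by oddness and homogeneity.

The function $\psi_2(\xi)=\langle\beta(\xi),v\rangle$ belongs to $\mathcal H$, and $D_{\psi_2}(a)=\Lambda\langle\beta\circ a,v\rangle(0)$. Consequently
$$D_{\psi_2}(a)=2[w,v]+o(\|v\|)\qquad\text{as }a=(z,v)\to a^*\text{ in }V. \tag{3}$$
Also $D_{\psi_2}=0$ near the curves (2) with $c=\pm i$.

We shall show that $\psi=\psi_1+\sigma\psi_2$ has the required property for small $\sigma>0$.

(c) We first estimate the maximum from below. The mapping $z\to|z|^2$ sends $\mathcal P+i\mathcal P$ into the space of real $\pi$-periodic trigonometric polynomials of degree at most $2d$. Its derivative at $e^{id\theta}$ is $h\to2\operatorname{Re}(e^{-id\theta}h)$. This derivative is onto, since $e^{-id\theta}h$ runs through the complex span of the functions $e^{-2il\theta}$, $0\le l\le d$.

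By the implicit function theorem, the equation $|z|^2=1-\sigma^2|w|^2$ has a solution $z=e^{id\theta}+O(\sigma^2)$. Then $(z,\sigma w)\in V$.

For this curve, the number $(-1)^jz(\tau_j)^4$ has modulus $(1-\sigma^2|w(\tau_j)|^2)^2$ and argument $O(\sigma^2)$. Hence
$$D_{\psi_1}(z,\sigma w)=M-\sigma^2\|w\|^2+O(\sigma^4).$$
Together with (3), this gives
$$\max_VD_{\psi_1+\sigma\psi_2}\ge M+\sigma^2\|w\|^2+o(\sigma^2). \tag{4}$$

(d) Suppose that, along a sequence $\sigma\to0$, there are maximizers $a_\sigma=(z_\sigma,v_\sigma)$ which are not full. We may assume that they converge to one of the curves (2). The values $c=\pm i$ are excluded by (4), because $D_{\psi_1+\sigma\psi_2}\le M$ near those curves. Using the symmetries in 4.1, we may therefore assume that $a_\sigma\to a^*$.

Now (1), (3) and (4) yield
$$\sigma^2\|w\|^2\le-\|v_\sigma\|^2+2\sigma[w,v_\sigma]+o\big(\sigma^2+\|v_\sigma\|^2\big),$$
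that is,
$$\|v_\sigma-\sigma w\|^2=o\big(\sigma^2+\|v_\sigma\|^2\big).$$
It follows that $v_\sigma/\sigma\to w$. So the curves $(z_\sigma,v_\sigma/\sigma)$ converge to the full curve $(e^{id\theta},w)$ and are eventually full. Their components span the same space as those of $a_\sigma$, a contradiction.

4.4. COROLLARY. *There are $\psi\in\mathcal H$, a full curve $\bar a\in V$, and a unit vector $u$ orthogonal to the $m$-dimensional space $E$ spanned by the values of $\bar a$, such that*

(a) *$D_\psi(a)<D_\psi(\bar a)$ for every $a\in V$ which is not full;*

(b) *the curve $c(\theta)=\big(\bar a(\theta),\langle u,\nabla\psi(\bar a(\theta))\rangle\big)$ in $E\times R$ satisfies $W(c)\ne0$.*

PROOF. Take $\psi$ from 4.3 and any maximizer $\bar a$. Then (a) holds. The curves in $V$ which are not full form a compact set, so (a) survives the addition to $\psi$ of a small multiple of any fixed element of $\mathcal H$.

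Since $\bar a$ is full, $A_{\bar a}^*$ is an isomorphism of $\mathcal P^*$ onto $E$. Hence $\dim E=m$ and $W(\bar a)\ne0$, where $\bar a$ is regarded as a curve in $E$. A unit vector $u\perp E$ exists because $n>m$.

Again by fullness, there are vectors $u_1,u_2$ with
$$\langle u_1,\bar a(\theta)\rangle=\sin\theta\cos^{d-1}\theta,\qquad \langle u_2,\bar a(\theta)\rangle=\cos^d\theta .$$
The function
$$\psi_3(\xi)=\langle u,\xi\rangle\langle u_1,\xi\rangle^m\langle u_2,\xi\rangle^{m+1}\,|\xi|^{-2m}$$
belongs to $\mathcal H$, and $\langle u,\nabla\psi_3(\bar a(\theta))\rangle=\theta^m+O(\theta^{m+1})$. Adding $t\psi_3$ to $\psi$ therefore changes $W(c)$ by $tW(\bar a)$. A suitable small $t$ gives both (a) and (b).

**5. The two norms.**

5.1. DEFINITION. Fix $\psi$, $\bar a$, $u$ as in 4.4. For $\varepsilon>0$ set
$$\varphi_\varepsilon=\varphi_0+\varepsilon\psi,\qquad \omega_\varepsilon(\theta)=\prod_{j=0}^m\sin^2(\theta-j\varepsilon^2),$$
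$$f_\varepsilon=\varphi_\varepsilon\circ\bar a+\omega_\varepsilon=1+\varepsilon\,\psi\circ\bar a+\omega_\varepsilon .$$

For small $\varepsilon$, the function $\varphi_\varepsilon$ is admissible and $f_\varepsilon$ is a weight. As $\varepsilon\to0$, the weight $f_\varepsilon$ tends to $1+\sin^{2m+2}\theta$ with all derivatives.

5.2. PROPOSITION. *For all small $\varepsilon$, some operator from an $m$-dimensional subspace of $X_{\varphi_\varepsilon}$ into $Y_{f_\varepsilon}$ has no norm preserving extension.*

PROOF. We have $f_\varepsilon-\varphi_\varepsilon\circ\bar a=\omega_\varepsilon$. Thus $\|A_{\bar a}\|=1$, and the contacts of $\bar a$ are exactly the points $\theta_j=j\varepsilon^2$, $0\le j\le m$. Put
$$x(\theta)=\nabla\varphi_\varepsilon(\bar a(\theta))=2\bar a(\theta)+\varepsilon\nabla\psi(\bar a(\theta)).$$

Let $P$ be the orthogonal projection onto $E$. The linear mapping $x\to(\tfrac12Px,\ \varepsilon^{-1}\langle u,x\rangle)$ carries $x(\theta)$ into a curve which, as $\varepsilon\to0$, converges with all derivatives to the curve $c$ of 4.4(b). By 3.5, the vectors $x(\theta_0),\dots,x(\theta_m)$ are linearly independent for small $\varepsilon$. Apply 2.4.

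5.3. PROPOSITION. *For all small $\varepsilon$, and all $\varphi\in\mathcal H$ with $\|\varphi-\varphi_\varepsilon\|_{(2m+2)}\le\varepsilon^2$, every operator of rank less than $m$ from a subspace of $X_\varphi$ into $Y_{f_\varepsilon}$ has a norm preserving extension.*

PROOF. Suppose the contrary. Then there are numbers $\varepsilon_\nu\to0$, functions
$$\varphi_\nu=\varphi_0+\varepsilon_\nu\psi_\nu\qquad\text{with}\qquad\|\psi_\nu-\psi\|_{(2m+2)}\to0,$$
and operators $S_\nu$ of rank less than $m$, from subspaces $L_\nu\subset X_{\varphi_\nu}$ into $Y_{f_{\varepsilon_\nu}}$, without norm preserving extensions.

Normalize $S_\nu$ as in 2.3. That proposition gives an extension $A_\nu=A_{a_\nu}$ of norm one, at least $m+1$ contacts $\theta_j$, positive numbers $\lambda_j$, and an operator $T_\nu:\mathcal P\to L_\nu$. The $\theta_j$ and $\lambda_j$ depend on $\nu$. We shall prove that $S_\nu T_\nu$ is invertible for large $\nu$ in a subsequence, which contradicts the assumption on the rank.

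(a) *The contacts gather at zero.* By 3.1 and 3.3 we may assume that $a_\nu\to a\in V$. The limit function $g$ of 3.1 is then $\sin^{2m+2}\theta$. So all contacts of $a_\nu$, represented in $[-\pi/2,\pi/2)$, tend to zero.

(b) *The limit curve is full.* For large $\nu$ the curve $a_\nu$ avoids the origin, so the function
$$g_\nu=f_{\varepsilon_\nu}-\varphi_\nu\circ a_\nu=\omega_{\varepsilon_\nu}+(1-|a_\nu|^2)+\varepsilon_\nu(\psi\circ\bar a-\psi_\nu\circ a_\nu)$$
is smooth. It has at least $2m+2$ zeros in an interval shrinking to zero. By 3.4, $\Lambda g_\nu(t_\nu)=0$ for some $t_\nu\to0$. Since $\Lambda$ annihilates $1-|a_\nu|^2$,
$$\Lambda(\psi_\nu\circ a_\nu)(t_\nu)-\Lambda(\psi\circ\bar a)(t_\nu)=\varepsilon_\nu^{-1}\Lambda\omega_{\varepsilon_\nu}(t_\nu). \tag{1}$$

Now $\Lambda\omega_\varepsilon=\Lambda(\sin^{2m+2}\theta)+O(\varepsilon^2)$ uniformly in $\theta$, and
$$\Lambda(\sin^{2m+2}\theta)=\tfrac12(2m+2)!\,\theta^2+O(\theta^4)$$
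is nonnegative near zero. Hence the right side of (1) is at least $-C\varepsilon_\nu$ for some constant $C$. Passing to the limit, we obtain $D_\psi(a)\ge D_\psi(\bar a)$. By 4.4(a), the curve $a$ is full.

(c) *The operator $S_\nu T_\nu$ is invertible.* Consider the following curves in $\mathcal P$:
$$c_\nu(\theta)=A_\nu\nabla\varphi_\nu(a_\nu(\theta)).$$
They converge in $C^{m-1}$ to $2A_aa(\theta)=G\delta_\theta$, where $G=2A_aA_a^*:\mathcal P^*\to\mathcal P$. The operator $G$ is invertible because $A_a$ is onto.

Since $T_\nu$ takes values in $L_\nu$,
$$S_\nu T_\nu p=A_\nu T_\nu p=\sum_j\lambda_j\,p(\theta_j)\,c_\nu(\theta_j).$$
Fix a basis in $\mathcal P$ and the dual basis in $\mathcal P^*$. The Cauchy-Binet formula gives
$$\det(S_\nu T_\nu)=\sum_J\Big(\prod_{j\in J}\lambda_j\Big)\det\big(c_\nu(\theta_j)\big)_{j\in J}\ \det\big(\delta_{\theta_j}\big)_{j\in J}, \tag{2}$$
where $J$ runs through the sets of $m$ indices.

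For any choice of $J=J_\nu$, Lemma 3.5 shows that
$$\frac{\det(c_\nu(\theta_j))_{j\in J}\ \det(\delta_{\theta_j})_{j\in J}}{\prod_{j<l,\ j,l\in J}(\theta_l-\theta_j)^2}\ \to\ (\det G)\,W(\delta)^2\ne0 .$$
The limit does not depend on the choice. So for large $\nu$ all terms of (2) are nonzero and have the same sign, whatever the sizes of the $\lambda_j$. Thus $\det(S_\nu T_\nu)\ne0$, as claimed.

**6. The main theorem and its consequences.**

6.1. THEOREM. *Let $k\ge1$, $n\ge k+2$ and $\eta>0$. There are a real normed space $Y$ of dimension $k+1$ and a space $X=X_\varphi$ of dimension $n$, at Banach-Mazur distance less than $1+\eta$ from Euclidean space, such that*

(a) *every operator of rank at most $k$ from any subspace of $X$ into $Y$ has a norm preserving extension to $X$;*

(b) *some operator from a $(k+1)$-dimensional subspace of $X$ into $Y$ has no norm preserving extension to $X$.*

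*Both statements remain true, with the same $Y$, for all $X_{\varphi'}$ with $\varphi'\in\mathcal H$ and $\|\varphi'-\varphi\|_{(2k+4)}$ sufficiently small.*

PROOF. Take $m=k+1$, $\varphi=\varphi_\varepsilon$ and $Y=Y_{f_\varepsilon}$ with a small $\varepsilon$. Statement (a) and its stability follow from 5.3. Statement (b) is 5.2. It is a strict inequality between the norm of an operator and the least norm of its extensions, so it survives any sufficiently small change of the norm of $X$.

6.2. COROLLARY. *Let $k\ge1$. An odd bounded fan from $R^n$ into $R^q$ which has the $k$-extension property but not the $(k+1)$-extension property exists if and only if $n\ge k+2$ and $q\ge k+1$. When it exists, it can be taken to be a norm fan.*

PROOF. If $n\le k+1$, every proper subspace has dimension at most $k$. If $q\le k$, Proposition 1.3 applies. In both cases the $k$-extension property implies the Hahn-Banach property.

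Otherwise take $X$ and $Y$ from 6.1, and let $Y'$ be the product of $Y$ and $l_\infty^{q-k-1}$ with the maximum norm. The additional coordinates of an operator extend by the Hahn-Banach theorem, so $\mathcal N_{X,Y'}$ has the $k$-extension property. The operator in 6.1(b) has no norm preserving extension into $Y'$ either, because the projection of $Y'$ onto $Y$ has norm one.

6.3. COROLLARY. *For every $n\ge3$ there are spaces $X$ and $Y$, of dimensions $n$ and $n-1$, such that $\mathcal N_{X,Y}$ fails the Hahn-Banach extension property, while $\mathcal N_{Z,Y}$ has it for every subspace and every quotient $Z$ of $X$ with $\dim Z<n$.*

PROOF. Apply 6.1 with $k=n-2$. An operator $S$ defined on a proper subspace of $Z$ has rank at most $k$.

If $Z$ is a subspace of $X$, extend $S$ to $X$ by 6.1(a) and restrict the result to $Z$.

If $Z=X/K$, compose $S$ with the quotient mapping. This gives an operator of the same norm and rank on a subspace of $X$ containing $K$. Its norm preserving extension vanishes on $K$, and so defines the required operator on $Z$.

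6.4. REMARK. By duality, all operators from $L$ into $Y$ have norm preserving extensions if and only if the embedding $L\otimes_\pi Y^*\to X\otimes_\pi Y^*$ of projective tensor products is isometric. In 6.1 this embedding is therefore isometric for every $L$ of dimension at most $k$, but not for some $L$ of dimension $k+1$.

6.5. REMARK. The results are isometric in nature. Since $X$ is close to a Euclidean space, the operator in 6.1(b) does extend at the cost of a factor less than $1+\eta$. We do not know whether, for a fixed $k\ge3$, norm preserving extension from all subspaces of dimension at most $k$ is compatible with arbitrarily large extension constants for subspaces of higher dimension.

#### BIBLIOGRAPHY

1. O. Hanner, *Intersections of translates of convex bodies*, Math. Scand. **4** (1956), 65–87.
2. A. D. Ioffe, *Nonsmooth analysis: differential calculus of nondifferentiable mappings*, Trans. Amer. Math. Soc. **266** (1981), 1–56.
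3. \_\_\_\_\_, *A new proof of the equivalence of the Hahn-Banach extension and the least upper bound properties*, Proc. Amer. Math. Soc. **82** (1981), 385–389.
4. S. Kakutani, *Some characterizations of Euclidean space*, Japan. J. Math. **16** (1939), 93–97.
5. S. Karlin and W. J. Studden, *Tchebycheff systems: with applications in analysis and statistics*, Interscience, New York, 1966.
6. A. Khovanskii and D. Novikov, *Convex-concave body in $\mathbb RP^3$ contains a line*, Geom. Funct. Anal. **13** (2003), 1082–1118; arXiv:math/0203200.
7. J. Lindenstrauss, *Extension of compact operators*, Mem. Amer. Math. Soc. No. 48 (1964).
8. L. Nachbin, *A theorem of the Hahn-Banach type for linear transformations*, Trans. Amer. Math. Soc. **68** (1950), 28–46.
9. G. Pólya, *On the mean-value theorem corresponding to a given linear homogeneous differential equation*, Trans. Amer. Math. Soc. **24** (1922), 312–324.
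10. M. Riesz, *Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome*, Jahresber. Deutsch. Math.-Verein. **23** (1914), 354–368.
11. S. I. Zuhovickii and S. B. Stechkin, *On the approximation of abstract functions with values in Banach space*, Dokl. Akad. Nauk SSSR **106** (1956), 773–776.
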